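\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CW}{C_{\mathrm{WMH}}}

\title{From Weighted MinHash to Gumbel Sampling,\\ One Clock at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob each hold a distribution on $n$ items. Using shared randomness and no messages, each must sample from their own distribution, and they would like the two samples to coincide. Two standard protocols for this task are Weighted MinHash and Gumbel sampling. Angel and Spinka, and later Daliri, Musco, and Suresh, proved that Gumbel sampling succeeds at least as often on every pair of distributions. Both proofs compute the two success probabilities exactly and then verify an inequality between the formulas.

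We give a simpler proof, in which the comparison uses neither formula. In both protocols, every item carries a pair of exponential clocks, one for each party, and each party returns the item that rings first. Driving the two clocks of an item by the same random number makes the events ``Alice returns $j$'' and ``Bob returns $j$'' nested, given the other clocks, so it can only help. Doing this for every item turns Weighted MinHash into Gumbel sampling. The same argument handles any number of parties, and parties who return several items.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns \emph{communication-free coupling}, also called correlated sampling. Alice knows a distribution $\cP=(p_1,\ldots,p_n)$ and Bob knows a distribution $\cQ=(q_1,\ldots,q_n)$. They see the same random numbers but cannot talk. They must output $a\sim\cP$ and $b\sim\cQ$, and they want the collision probability $\Pr[a=b]$ to be large.

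Write $D$ for the total variation distance between $\cP$ and $\cQ$. No coupling has collision probability above $1-D$. Weighted MinHash, a form of shared rejection sampling \citep{KT,Hol}, achieves at least $\frac{1-D}{1+D}$, which is the best worst-case guarantee available without communication \citep{BGHKRS}. Individual pairs still leave room for improvement. The main theorem of \citet{DMS}, obtained earlier by \citet{AS}, says that Gumbel sampling is never worse than Weighted MinHash.

\subsection{Motivation}

\citet{DMS} use communication-free coupling to make the output of speculative decoding independent of the draft model. There, the collision probability is the chance that a drafted token is accepted, so the theorem tells us which of the two protocols to use.

The existing proofs say little about why the theorem holds. They first find the exact collision probability of Weighted MinHash, including the collisions in which the parties stop at different steps. They then compare it with the Gumbel formula by fixing an item $j$, dividing the remaining items according to their likelihood ratio, and rearranging the resulting sums. We would like an argument that does without both steps.

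\subsection{Our Contributions}

We reprove the theorem in full. The two protocols are defined in Sections~\ref{sec:wmh} and~\ref{sec:gumbel}.

\begin{theorem}[{\citealp[Theorem 3]{DMS}; \citealp[Section 2]{AS}}]
\label{thm:main}
Let $\cP,\cQ$ be distributions on $\{1,\ldots,n\}$ at total variation distance $D$, and let $\CW(\cP,\cQ)$ be the collision probability of Weighted MinHash. Gumbel sampling returns $a\sim\cP$ and $b\sim\cQ$ with
\[
\Pr[a=b]\;=\sum_{j:\,\min(p_j,q_j)>0}\frac{1}{\sum_{i=1}^n\max(p_i/p_j,\,q_i/q_j)}\;\ge\;\CW(\cP,\cQ)\;\ge\;\frac{1-D}{1+D}.
\]
\end{theorem}

The equality and the last inequality have standard proofs of two or three lines, which we include. Our contribution is the proof of the middle inequality. We view both protocols as \emph{races} between exponential clocks, and show that Gumbel sampling is the best of all races (Lemma~\ref{lem:align}). The only inequality needed for this is
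\[
\Pr[F\cap G]\le\min(\Pr[F],\Pr[G]),\qquad\text{with equality when $F$ and $G$ are nested.}
\]
Beyond the definitions, the entire proof consists of Claim~\ref{clm:wmh} and Section~\ref{sec:analysis}. Its one outside ingredient is the textbook fact that randomly coloring a Poisson process splits it into independent Poisson processes.

Since the comparison evaluates no collision probability, it also applies where the formulas become unwieldy. Section~\ref{sec:app} extends it to many parties and to lists of samples.

\subsection{Related Work}

The closest work is that of \citet[Section 2.4]{AS}, whose proof of Theorem~\ref{thm:main} is the shortest earlier one we know. They already run Weighted MinHash in Poisson time, as we do, but they compare the protocols through exact formulas. The Gumbel formula appears in \citet{MJ} as well as in \citet{AS} and \citet{DMS}, and our derivation of it is theirs. \citet{MJ} also show that no protocol Pareto dominates Gumbel sampling, which does not say that Gumbel sampling dominates any given protocol. Our proof of the bound $\frac{1-D}{1+D}$ is the usual one \citep{KT,Hol}.

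What we call a race is essentially a rank assignment with exponential ranks in the sense of \citet{CKS}. Their ``shared-seed'' and ``independent-differences'' ranks have the laws of our Gumbel and Weighted MinHash clocks, respectively, and they study coordination as a way of minimizing the union of several samples.

The principle behind Lemma~\ref{lem:align} is also classical. It is the Fr\'echet--Hoeffding upper bound applied one coordinate at a time, known in simulation as the optimality of common random numbers for systems that are monotone in each input \citep{RSS,GY}. We prove the case we need from scratch. What we add is the observation that the comparison in Theorem~\ref{thm:main} is an instance of this principle.

\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Notation.}
We write $\Exp(\lambda)$ for the exponential distribution with rate $\lambda$. An $\Exp(0)$ variable equals $\infty$, and $x/0=\infty$ for $x>0$. Thus $E/\lambda\sim\Exp(\lambda)$ whenever $E\sim\Exp(1)$ and $\lambda\ge0$.

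\medskip\noindent\textbf{Total Variation Distance.}
By definition, $D=\frac12\sum_i|p_i-q_i|$. The two sums below add up to $2$ and differ by $2D$, so
\begin{equation}
\label{eq:tv}
\sum_i\min(p_i,q_i)=1-D,\qquad \sum_i\max(p_i,q_i)=1+D.
\end{equation}

\noindent\textbf{Exponential Clocks.}
If $Z_i\sim\Exp(\lambda_i)$ are independent and some rate is positive, then
\begin{equation}
\label{eq:winner}
\Pr[Z_j<Z_i\text{ for all }i\ne j]=\int_0^\infty\lambda_je^{-t\sum_i\lambda_i}\,dt=\frac{\lambda_j}{\sum_i\lambda_i}.
\end{equation}

\begin{fact}[{Poisson coloring; \citealp[Section 5.1]{Kin}}]
\label{fact:color}
Give each arrival of a rate-$\lambda$ Poisson process on $[0,\infty)$ one of finitely many colors, independently, using color $c$ with probability $\pi_c$. The color classes are independent Poisson processes with rates $\lambda\pi_c$. In particular, color $c$ first arrives at an $\Exp(\lambda\pi_c)$ time.
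\end{fact}

\noindent\textbf{Races.}
A \emph{race} for $(\cP,\cQ)$ consists of $n$ independent pairs of clocks $(X_i,Y_i)$, with $X_i\sim\Exp(p_i)$ and $Y_i\sim\Exp(q_i)$. The two clocks within a pair may depend on each other in any way. The outputs of the race are
\[
a=\argmin_i X_i,\qquad b=\argmin_i Y_i .
\]
By \eqref{eq:winner}, the minimizers are almost surely unique, and $a\sim\cP$ and $b\sim\cQ$.

\section{Weighted MinHash as a Race}
\label{sec:wmh}

We use the same version of Weighted MinHash as \citet{DMS}.

\begin{protocol}[Weighted MinHash]
The shared randomness is a sequence of independent darts $u_1,u_2,\ldots$, each uniform on $[0,n)$. Let $A_i=[i-1,\,i-1+p_i)$ and $B_i=[i-1,\,i-1+q_i)$.
\begin{itemize}
\item Alice finds the first dart in $\bigcup_iA_i$ and returns the index $a$ for which it lies in $A_a$.
\item Bob finds the first dart in $\bigcup_iB_i$ and returns the index $b$ for which it lies in $B_b$.
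\end{itemize}
\end{protocol}

\begin{claim}
\label{clm:wmh}
The outputs of Weighted MinHash are the outputs of a race, and $\CW(\cP,\cQ)\ge\frac{1-D}{1+D}$.
\end{claim}

\begin{proof}
Throw the darts, in order, at the arrival times of an independent Poisson process of rate $n$. Let $X_i$ and $Y_i$ be the first times at which $A_i$ and $B_i$ are hit, so that $a=\argmin_iX_i$ and $b=\argmin_iY_i$. By Fact~\ref{fact:color}, $X_i\sim\Exp(p_i)$ and $Y_i\sim\Exp(q_i)$. For independence, cut each cell $[i-1,i)$ at the right endpoints of $A_i$ and $B_i$, and color each dart by the piece it hits. The pair $(X_i,Y_i)$ is determined by the color classes of cell $i$, so the pairs are independent, again by Fact~\ref{fact:color}.

For the bound, the first dart in $\bigcup_i(A_i\cup B_i)$ is uniform on that set. By \eqref{eq:tv}, it lies in $\bigcup_i(A_i\cap B_i)$ with probability $\frac{1-D}{1+D}$, and then $a=b$.
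\end{proof}

\section{The Best Race via Gumbel Sampling}
\label{sec:gumbel}

\begin{protocol}[Gumbel sampling]
The shared randomness consists of independent $E_1,\ldots,E_n\sim\Exp(1)$, generated as $E_i=-\ln u_i$ with $u_i$ uniform on $(0,1)$.
\begin{itemize}
\item Alice returns $a=\argmin_i E_i/p_i$.
\item Bob returns $b=\argmin_i E_i/q_i$.
\end{itemize}
\end{protocol}

To \emph{align} item $i$ in a race is to replace $(X_i,Y_i)$ by $(E_i/p_i,\,E_i/q_i)$, where $E_i\sim\Exp(1)$ is independent of everything else. The result is again a race. Aligning all $n$ items turns any race into Gumbel sampling.

\subsection{Main Analysis}
\label{sec:analysis}

\begin{lemma}
\label{lem:align}
In any race, and for any items $i$ and $j$, aligning $i$ does not decrease $\Pr[a=b=j]$.
\end{lemma}

\begin{proof}
Condition on all pairs other than the $i$th. The event $\{a=j\}$ now depends only on $X_i$, and $\{b=j\}$ only on $Y_i$. Their conditional probabilities, $\alpha$ and $\beta$, are therefore the same before and after alignment. Before alignment, their intersection has conditional probability at most $\min(\alpha,\beta)$.

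After alignment, both events are determined by $E_i$. A winner remains the winner if its own clock rings earlier or a rival's clock rings later. So, for some $s,t\in[0,\infty]$, the two events are
\[
\{E_i<s\}\text{ and }\{E_i<t\}\quad\text{if }i=j,\qquad\qquad
\{E_i>s\}\text{ and }\{E_i>t\}\quad\text{if }i\ne j.
\]
Either way they are nested, so their intersection has conditional probability exactly $\min(\alpha,\beta)$. Averaging over the other pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Gumbel sampling is a race, so $a\sim\cP$ and $b\sim\cQ$. We reach it from the Weighted MinHash race by aligning items $1,\ldots,n$ in turn. By Lemma~\ref{lem:align}, no step decreases $\Pr[a=b]=\sum_j\Pr[a=b=j]$. Together with the bound in Claim~\ref{clm:wmh}, this gives both inequalities.

For the equality, only items $j$ with $\min(p_j,q_j)>0$ can be returned by both parties. Fix such a $j$ and put $\lambda_i=\max(p_i/p_j,\,q_i/q_j)$, so that $\lambda_j=1$. Then $a=b=j$ exactly when $E_j/\lambda_j<E_i/\lambda_i$ for all $i\ne j$. By \eqref{eq:winner},
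\begin{equation}
\label{eq:gumbel}
\Pr[a=b=j]=\frac1{\sum_i\max(p_i/p_j,\,q_i/q_j)}.
\end{equation}
Summing over $j$ completes the proof.
\end{proof}

\subsection{Remarks}

Neither of the following remarks is needed for the proof above.

\paragraph{When is the improvement strict?}
Gumbel sampling is strictly better than Weighted MinHash if and only if there are items $i\ne j$ with $\min(p_j,q_j)>0$ and $(p_i-q_i)(p_j-q_j)>0$. Since the comparison holds item by item, it is enough to examine $\Pr[a=b=j]$ for a fixed $j$ in both supports. By symmetry, assume $0<p_j\le q_j$.

If $p_j=q_j$, then \eqref{eq:gumbel} equals $p_j/(1+D)$, which Weighted MinHash already attains with the first dart that either party accepts. If $q_i\le p_i$ for all $i\ne j$, then the Weighted MinHash clocks satisfy $Y_j\le X_j$ and $Y_i\ge X_i$ for $i\ne j$. So $a=j$ forces $b=j$, and Weighted MinHash attains the largest possible value, $p_j$.

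Otherwise, $q_j>p_j$ and $q_i>p_i$ for some $i\ne j$. Align $j$ last, and just before that step put $x=\min_{k\ne j}X_k$ and $y=\min_{k\ne j}Y_k$. Here $x$ is finite because $p_j<1$, and $y<x$ with positive probability, since this holds whenever $E_i$ is small enough. Given $y<x$, each of the events $\{X_j<x\}$ and $\{Y_j<y\}$ occurs without the other with positive probability. Indeed, the first dart in $B_j$ may hit $A_j$ between times $y$ and $x$, or $B_j\setminus A_j$ may be hit before $y$ while $A_j$ stays empty until after $x$. The last alignment is therefore a strict gain.

For distributions with full support, this criterion is the condition noted by \citet{DMS}, that $\cP$ and $\cQ$ differ in at least three coordinates. Zeros do matter: on $(1,0,0)$ and $(\frac13,\frac13,\frac13)$, both protocols collide with probability $\frac13$.

\paragraph{A check against the closed forms.}
The comparison can also be confirmed without Poisson processes, by a shortened form of the earlier computations. Let $0<p_j\le q_j$, $\delta=q_j-p_j$, and $\theta=p_j/q_j$. Weighted MinHash collides at $j$ exactly when the first dart that either party accepts hits $A_j$, or hits $B_j\setminus A_j$ and Alice later returns $j$. This has probability $p_j(1+\delta)/(1+D)$. Since $(1+\delta)\theta=(p_j+\delta p_j)/q_j\le1$, every $i$ satisfies
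\[
(1+\delta)\max(p_i,\theta q_i)\le\max(p_i,q_i)+\delta p_i,
\]
and for $i=j$ the two sides differ by $\delta$. Summing gives $(1+\delta)\sum_i\max(p_i,\theta q_i)\le1+D$. Hence \eqref{eq:gumbel}, which equals $p_j/\sum_i\max(p_i,\theta q_i)$, is at least $p_j(1+\delta)/(1+D)$.

\section{Application: More Parties and More Drafts}
\label{sec:app}

Now let there be $m$ parties, each with its own distribution. In a race, every item carries $m$ exponential clocks whose rates are its probabilities under those distributions, and the $m$-tuples of different items are independent. Party $r$ returns the set $L_r$ of its $k_r$ earliest items, where $k_r$ is at most the size of its support. In Gumbel sampling, all clocks of item $i$ are driven by the same $E_i$. In Weighted MinHash, party $r$ reads darts until it has accepted $k_r$ distinct items. This is a race by the proof of Claim~\ref{clm:wmh}, with up to $m$ cuts in each cell.

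\begin{corollary}
\label{cor:lists}
For every item $j$, Gumbel sampling maximizes $\Pr[j\in L_1\cap\cdots\cap L_m]$ among all races. In particular, it does at least as well as Weighted MinHash.
\end{corollary}

\begin{proof}
Condition on the clocks of all items except $i$. Aligning $i$ preserves the conditional probability of each event $\{j\in L_r\}$. Each of these events persists when the clock of $j$ rings earlier or another clock rings later. After alignment, they are therefore all lower half-lines in $E_i$ (if $i=j$) or all upper half-lines (if $i\ne j$), possibly empty. They form a chain, so the probability of their intersection is the least of their probabilities, which is the most it could be. Average over the other clocks, and align the items in turn.
\end{proof}

Take $m=2$, $k_1=k$, and $k_2=1$, and sum over $j$. The resulting quantity is the probability that the target model's token is among $k$ distinct draft tokens. For Gumbel sampling, this is the one-step acceptance rate of the multi-draft speculative decoding schemes of \citet{KG} and \citet{YFW}. Corollary~\ref{cor:lists} shows that no other race has a higher one. It makes no claim about couplings that are not races.

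\end{document}
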